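# The Possible Memory Costs of Predicting a Hidden Markov Source

Claude

*Autonomous unpublished manuscript*

**Abstract**

How can the optimal excess log loss of an $L$-state predictor depend on $L$, when the source is a fixed finite hidden Markov model with positive transition probabilities? We show that the loss need not have an exponent, and that neither time direction need be cheaper at all large budgets. For an explicit one-parameter family with three hidden states, the reverse loss has order $L^{-5}$. The forward loss is determined up to constants by the continued fraction of the parameter. Its exponent is 6 at rationals and 4 at algebraic irrationals, and it oscillates between these values at Liouville numbers. We then characterize the loss curves bounded below by a power of $L$, up to replacing $L$ by $L^{1\pm\varepsilon}$. With $n$ hidden states and an unrestricted finite alphabet, the only condition is that $L^{2/(n-1)}$ times the loss does not increase. With enough hidden states, any two such curves occur to the same accuracy as the forward and reverse losses of one source.

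Index terms: Predictive compression, hidden Markov models, quantization, time reversal, continued fractions.

## 1 Introduction

Let a predictor that knows a stationary source keep one of $L$ summaries of the past. Its excess loss is the mean relative entropy between two laws of the whole future, one conditioned on the past and one on the summary. Write $d_L^{\rightarrow}$ for the infimum of this loss, and $d_L^{\leftarrow}$ for the same quantity for the reversed source. Gao [4] found a source with two hidden states for which these losses have orders $L^{-5}$ and $L^{-9}$, and computed such exponents for several families.

Comparing two exponents presupposes that a fixed source keeps the same preference at all large budgets. Must it? More generally, which functions of $L$ can the two losses be?

A source has finitely many hidden states and symbols. The entry $T^a_{gg'}$ is the probability of emitting $a$ while moving from $g$ to $g'$. The source is *positive* if all these entries are positive, and a symbol is a *reset* if its matrix has rank one. We allow real budgets $L\ge1$. The notation $a\ll b$ means that $a$ is at most a constant times $b$, and $a\asymp b$ means $a\ll b\ll a$.

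Our first result shows that the cheaper direction can change infinitely often.

**Theorem 1.1.** *There is a family of positive sources with three hidden states and eight symbols, with transition probabilities affine in $\theta\in[0,1]$, for which $d_L^{\leftarrow}\asymp L^{-5}$ and*
$$d_L^{\rightarrow}\asymp \frac{q^4}{L^6}+\frac1{q'^2L^3}\qquad(q^2\le L\le q'^2).\tag{1}$$
*Here $q,q'$ are any two consecutive convergent denominators of $\theta$, with $q'=\infty$ after the last denominator of a rational. The constants are absolute.*

*If $\theta$ is irrational with irrationality exponent $\mu\in[2,\infty]$, the limit points of $-\log d_L^{\rightarrow}/\log L$ fill the interval $[4,\,6\mu/(\mu+1)]$. The right endpoint is 6 when $\mu=\infty$.*

Thus forward prediction is eventually cheaper for every rational $\theta$. Reverse prediction is eventually cheaper when $\mu=2$. This holds for almost every $\theta$ and, by Roth's theorem [14], for every algebraic irrational. When $\mu>2$ there is no forward exponent. When $\mu>5$, each direction beats the other by a power of $L$ at infinitely many budgets. The last set of parameters is residual, and it has Hausdorff dimension $2/5$ by Jarník's theorem [7].

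The oscillation in (1) is one case of a much larger freedom. For an integer $m\ge1$, call a function $D:[1,\infty)\to(0,1]$ *$m$-admissible* if $L^{2/m}D(L)$ is nonincreasing and $D(L)\ge L^{-C}$ for some $C$ and all $L\ge2$.

**Theorem 1.2.** *Let $n\ge2$.*

1. *For every $(n-1)$-admissible $D$ and every $0<\varepsilon<1$, there is a positive source with $n$ hidden states such that*
$$D(L^{1+\varepsilon})\le d_L^{\rightarrow}\le D(L^{1-\varepsilon})\quad\text{for all large }L.\tag{2}$$
*Its alphabet depends on $D$ and $\varepsilon$.*
2. *Conversely, suppose a positive source with $n$ hidden states has $d_L^{\rightarrow}\ge L^{-C}$ for some $C$ and all large $L$. Then some $(n-1)$-admissible $D$ satisfies (2) for every $0<\varepsilon<1$.*

In (2), the number of bits needed to reach each small loss is prescribed to relative accuracy about $\varepsilon$. A single finite source does this at all large budgets at once. With more hidden states, we can prescribe the two directions separately.

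**Theorem 1.3.** *Let $D^{\rightarrow}$ and $D^{\leftarrow}$ be $m$-admissible, and suppose that*
$$D^{\rightarrow}(L^m)\le D^{\leftarrow}(L),\qquad D^{\leftarrow}(L^m)\le D^{\rightarrow}(L)$$
*for all large $L$. For every $0<\varepsilon<1$ there is a positive source with $2m+1$ hidden states such that, for all large $L$,*
$$D^{\rightarrow}(L^{1+\varepsilon})\le d_L^{\rightarrow}\le D^{\rightarrow}(L^{1-\varepsilon}),\qquad D^{\leftarrow}(L^{1+\varepsilon})\le d_L^{\leftarrow}\le D^{\leftarrow}(L^{1-\varepsilon}).$$
*Any two functions, each admissible for some value of $m$, meet these hypotheses for all large $m$.*

For example, the functions $L^{-7\pm2\sin\log\log L}$ meet the hypotheses with $m=2$. With five hidden states, the two local exponents can therefore trade places forever between values near 5 and 9.

For the sources constructed in all three theorems, the upper bounds are attained by a deterministic memory updated after each symbol. The lower bounds hold even for forecasts of one symbol.

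How can finitely many parameters hold an arbitrary curve? After a run of $k$ suitable symbols, the posterior is essentially an integer combination of the parameters, divided by $2^k$. On a large alphabet there are so many combinations that their spacing depends on binary digits far beyond position $k$. We write the desired curve into the locations of long blocks of zeros among those digits.

**Relation to earlier work.** Marzen and Crutchfield studied lossy prediction in both time directions [12] and related the number of predictive features to the dimension of the set of posteriors [13]. Feng and Meng [3] place the memory for nondegenerate positive two-state models between two powers of the accuracy. From Gao [4] we take the comparison of loss with squared error and the use of continuation and reset symbols. Gao's reset family has separated continuation images, whereas ours overlap heavily.

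Kesseböhmer, Niemann and Zhu proved that the quantization exponent exists for conformal Gibbs measures without separation [9, Corollary 1.12]. They also proved it for inhomogeneous self-similar measures under an open set condition, when the condensation measure has an $L^q$ spectrum [9, Corollary 1.14]. Proposition 5.1 below shows how completely the latter conclusion fails with overlaps, even when the condensation measure is a point mass.

Baker, Fraser and Máthé [1] showed that inhomogeneous attractors detect the spacing of overlapping words below their contraction scale. Our count of crowded words is of the kind they use. Sets with prescribed blocks of zero digits are a standard way to control sumsets [15]. The distinction between rational and irrational translations is familiar for self-similar sets [6, Theorem 1.6]. Box dimension can fail to exist for invariant sets [8], and a recent preprint [16] proves this for self-affine sets in $\mathbb R^3$. These are the closest analogues of the missing exponent in Theorem 1.1. The contributions here are the exact order (1), the alternation of the cheaper direction, and the realization of whole loss curves.

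Sections 2–3 reduce prediction to quantization and build the sources. Section 4 proves Theorem 1.1, and Section 5 proves Theorems 1.2 and 1.3. Appendix A contains the quantization estimates.

## 2 Loss and quantization

### 2.1 Squared error in the posterior

For a finite measure $\lambda$ with bounded support in a Euclidean space, put
$$Q_L(\lambda)=\inf_{1\le|\mathcal C|\le L}\int\operatorname{dist}(x,\mathcal C)^2\,d\lambda(x).$$
Let $Y$ be the conditional law of the hidden state given the past. Let $V$ be the span of the vectors $T^w\mathbf 1$ over all words $w$. For a positive source, Gao [4, Theorem 4.1 and the discussion after it] proves
$$d_L^{\rightarrow}\asymp Q_L(\text{law of }\operatorname{proj}_VY)\le Q_L(\text{law of }Y).\tag{3}$$
More precisely, let $\tau$ be the least entry of the symbol matrices. Forecasting from an estimate $\hat Y$ whose coordinates are at least $\tau$ costs at most $\tau^{-1}\mathbb E|Y-\hat Y|^2$.

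Our lower bounds use one count. Suppose $R\ge2L$ sets have mass at least $p$ each and pairwise distances at least $\delta$. A centre is at distance less than $\delta/2$ from at most one of them, so
$$Q_L(\lambda)\ge Rp\delta^2/8.\tag{4}$$
Such bounds can be added, since $Q_L(\lambda+\lambda')\ge Q_L(\lambda)+Q_L(\lambda')$.

### 2.2 Updating the memory

It is well known that a contracting filter forgets its rounding errors; see [3, Theorem 3.1]. We need a mean-square version for an arbitrary set of centres.

**Lemma 2.1.** *A positive source with a reset has a deterministic memory with $O(L)$ states, updated after each symbol, whose loss is $O(Q_L(\text{law of }Y))$.*

*Proof.* The posterior updates preserve the convex set $\Delta$ of probability vectors with coordinates at least $\tau$. On $\Delta$, Hilbert's projective metric is equivalent to the Euclidean metric, and the updates are strict contractions [2]. Choose $s$ so that any $s$ updates contract it by a factor of at most $1/4$. Let $\mathcal C$ be an optimal set of centres, which we may project into $\Delta$.

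Store an anchor and a word of length less than $s$. The anchor is a point of $\mathcal C$ or the output of a reset. The estimate is the anchor updated by the word. A reset makes its output the anchor and empties the word. Any other symbol is appended. When the word reaches length $s$, replace the anchor by a point of $\mathcal C$ nearest to the estimate in Hilbert's metric, and empty the word. There are $O(L)$ states. The state is a function of the past, since a last reset exists almost surely.

Let $\delta_t$ be the Hilbert distance from $Y_t$ to $\mathcal C$. If the error after one rounding or reset is $e$, the error after the next rounding, at time $t$, is at most $e/4+(e/4+\delta_t)$. A reset has error zero. The error at time zero is therefore at most $2\sum_{i\ge0}2^{-i/s}\delta_{-i}$. Minkowski's inequality and stationarity bound its mean square by a constant times $\mathbb E\delta_0^2$. □

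## 3 A source with a part for each direction

Fix $m\ge1$, and put $h=1/(4(2m+1)^2)$ and $U=\{\pm he_1,\dots,\pm he_m\}$. Choose two lists of row vectors $t_1,\dots,t_N$ and $t'_1,\dots,t'_{N'}$ in $\mathbb R^m$. Each list must sum to zero, and each vector must have norm at most $h$. Choose $0<P,P'\le1/4$ and set $v=(1-P-P')/(2m)$. In blocks of sizes $1,m,m$, define
$$A_i=\frac PN\begin{pmatrix}1&t_i&0\\0&I/2&0\\0&0&0\end{pmatrix},\qquad A'_j=\frac{P'}{N'}\begin{pmatrix}1&0&0\\0&0&0\\t_j'^{\mathsf T}&0&I/2\end{pmatrix},$$
$$B_u=v\,(1,u,0)^{\mathsf T}(1,0,u)\qquad(u\in U).$$
These give the *two-part source*, with $n=2m+1$ hidden states. For the *one-part source*, delete the symbols $A'_j$ and the last $m$ rows and columns, and put $P'=0$. It has $n=m+1$ hidden states.

**Positivity.** Let $W\subset\mathbb R^n$ consist of the vectors with sum zero supported on the first $m+1$ coordinates. Let $Z$ be an orthogonal matrix whose first column is $\mathbf 1/\sqrt n$ and whose next $m$ columns span $W$. The symbol matrices are $ZMZ^{\mathsf T}$, where $M$ runs over the matrices above.

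Write row $g$ of $\sqrt n\,Z$ as $(1,\xi_g,\zeta_g)$. Up to positive factors, the $(g,g')$ entries of the three kinds of symbol matrix are
$$1+\tfrac12\xi_g\cdot\xi_{g'}+t_i\cdot\xi_{g'},\qquad 1+\tfrac12\zeta_g\cdot\zeta_{g'}+t'_j\cdot\zeta_g,\qquad(1+u\cdot\xi_g)(1+u\cdot\zeta_{g'}).$$
The projection onto $W$ has entries at least $-1/(m+1)$, so $1+\frac12\xi_g\cdot\xi_{g'}\ge1/(n+1)$. The projection onto $W^\perp$ has nonnegative entries, so $\zeta_g\cdot\zeta_{g'}\ge-1$. The other inner products have absolute value at most $h\sqrt n<1/(n+1)$. Thus every entry is positive.

The sum of the block matrices has first row and first column $(1,0,0)$. The hidden chain is therefore doubly stochastic, and reversal transposes every matrix.

**The forecasts.** Let $w_1,w_2,\dots$ be independent and uniform on $\{1,\dots,N\}$. Put
$$X_k=\sum_{s=1}^k2^{1-s}t_{w_s},\qquad\Phi_{k,u}(x)=\frac{2^{-k}u}{1+u\cdot x},$$
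and define two finite measures by
$$\nu=\sum_{k\ge0}P^k\operatorname{law}(X_k),\qquad\tilde\nu=\sum_{k\ge0}P^k\sum_{u\in U}\operatorname{law}\bigl(\Phi_{k,u}(X_k)\bigr).\tag{5}$$
We call $k$ the age. Note that $|X_k|\le2h$. Define $\nu'$ and $\tilde\nu'$ in the same way from the primed data.

**Proposition 3.1.** *The one-part source has $d_L^{\rightarrow}\asymp Q_L(\nu)$. For $L\ge2$, the two-part source has*
$$Q_L(\nu)\ll d_L^{\rightarrow}\ll Q_{L/2}(\nu)+Q_{L/2}(\tilde\nu'),\qquad Q_L(\nu')\ll d_L^{\leftarrow}\ll Q_{L/2}(\nu')+Q_{L/2}(\tilde\nu).$$
*The lower bounds hold for next-symbol loss. The upper bounds hold for the quantization error of the posterior, so Lemma 2.1 applies to them.*

*Proof.* Write $\sqrt n\,YZ=(1,x,y)$. Multiplying this row by a block matrix gives the symbol probability as its first entry. Normalizing gives the new posterior.

| Symbol | Probability | New $(x,y)$ |
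|---|---|---|
| $A_i$ | $P/N$ | $(t_i+x/2,\ 0)$ |
| $A'_j$ | $(P'/N')(1+y\cdot t'_j)$ | $(0,\ y/(2+2y\cdot t'_j))$ |
| $B_u$ | $v(1+x\cdot u)$ | $(0,\ u)$ |

Every symbol other than an $A_i$ sets $x$ to zero. Conditioning on the final run of symbols $A_i$ shows that $x$ has law $(1-P)\nu$.

Almost surely, $y\ne0$ only if the past ends in a word $B_uA'_{j_1}\cdots A'_{j_k}$ with $k\ge0$. In that case $x=0$ and $y=\Phi_{k,u}(b)$, where $b=\sum_s2^{1-s}t'_{j_s}$. This word has probability $v(P'/N')^k(1+u\cdot b)\le(P'/N')^k$. Away from zero, the law of $y$ is thus dominated by $\tilde\nu'$. Place half the centres in the subspace $y=0$ and half in $x=0$. Then (3) gives the upper bound. For the one-part source all centres are used for $x$.

The probabilities of the symbols $B_u$ are affine in the separate coordinates of $x$, with slopes $\pm vh$. By Pinsker's inequality, any summary $S$ has next-symbol loss $\gg\mathbb E|x-\mathbb E[x\mid S]|^2$. This is $\gg Q_L(\nu)$ when $S$ has at most $L$ values.

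Finally, transposing the matrices and exchanging the last two blocks exchanges the primed and unprimed data. This gives the reverse bounds. □

Each list therefore contributes to both directions. In one it contributes the whole vector $X_k$. In the other it contributes one coordinate at a time, shrunk by $2^{-k}$.

## 4 A cheaper direction that changes with the budget

Take the two-part source with $m=1$ and
$$t_{ij}=h\bigl(i-\tfrac12+\theta(j-\tfrac12)\bigr),\quad P=\tfrac1{16},\qquad t'_j=h\bigl(j-\tfrac12\bigr),\quad P'=\tfrac18,$$
where $i,j\in\{0,1\}$. It has three hidden states and $4+2+2$ symbols. Its entries are affine in $\theta$ and bounded below uniformly on $[0,1]$, so the constants in Proposition 3.1 are absolute.

Put $M=2^k$. Up to a translation depending on $k$,
$$X_k=\frac{2h}M(I+\theta J),\tag{6}$$
where $I,J$ are independent and uniform on $\{0,\dots,M-1\}$. This age has weight $M^{-4}$ in $\nu$. Likewise, age $k$ in $\nu'$ has weight $M^{-3}$ and is uniform on $M$ points with spacing $2h/M$.

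**Lemma 4.1.** *For $q,q'$ as in Theorem 1.1, we have $Q_L(\nu)\ll q^4L^{-6}+q'^{-2}L^{-3}$ for all $L\ge1$. The matching lower bound holds for $q^2\le L\le q'^2$. The constants are absolute.*

The proof is in Appendix A.1.

*Proof of Theorem 1.1.* We first bound the other three measures. In each, age $k$ has mass $O(M^{-a})$, has $O(M^b)$ atoms, and lies within $O(M^{-c})$ of zero. Put a centre at every atom with $M\le L^{1/b}$, and spread $L$ centres evenly over an interval containing the rest. This uses $O(L)$ centres and has error $O(L^{-2-(a+2c)/b})$.

The triples $(a,b,c)$ for $\tilde\nu,\nu',\tilde\nu'$ are $(4,2,1)$, $(3,1,0)$ and $(3,1,1)$. Hence
$$Q_L(\tilde\nu)\ll L^{-5},\qquad Q_L(\nu')\ll L^{-5},\qquad Q_L(\tilde\nu')\ll L^{-7}.$$
Applying (4) to the age with $2L\le M<4L$ gives $Q_L(\nu')\gg L^{-5}$. Proposition 3.1 now gives $d_L^{\leftarrow}\asymp L^{-5}$, and with Lemma 4.1 it gives (1).

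For irrational $\theta$, write $\alpha=\log q$, $\alpha'=\log q'$ and $\ell=\log L$. By (1),
$$\frac{-\log d_L^{\rightarrow}}{\ell}=\min\Bigl(6-\frac{4\alpha}\ell,\ 3+\frac{2\alpha'}\ell\Bigr)+O(1/\ell)\qquad(2\alpha\le\ell\le2\alpha').$$
The minimum equals 4 at both ends. It increases up to $\ell=(4\alpha+2\alpha')/3$, where it equals $6(\alpha+\alpha')/(2\alpha+\alpha')$, and then decreases. The irrationality exponent is $\mu=1+\limsup\alpha'/\alpha$. The limit points therefore fill $[4,\,6\mu/(\mu+1)]$. □

The one-part source with the same $t_{ij}$ and $P$ also satisfies (1). Two hidden states and six symbols are thus enough for the exponent to fail to exist.

## 5 Prescribing the loss curves

### 5.1 Realizing a given curve

The probability measure $(1-P)\nu$ is inhomogeneous self-similar, with maps $x\mapsto t_i+x/2$ and a point mass for its condensation measure. The next result shows that these measures approximate every admissible curve.

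**Proposition 5.1.** *Let $D$ be $m$-admissible and $0<\varepsilon<1$. There are $P$ and $t_1,\dots,t_N$ as in Section 3 such that, for all large $L$,*
$$D(L^{1+\varepsilon})\ll Q_L(\nu)\ll D(L^{1-\varepsilon}),\qquad Q_L(\tilde\nu)\ll D(L^{m(1-\varepsilon)}).$$

The proof is in Appendix A.2.

*Proof of Theorem 1.2(1) and Theorem 1.3.* Admissibility gives
$$D(L^{\beta})\le L^{-2(\beta-\alpha)/m}D(L^{\alpha})\qquad(0\le\alpha\le\beta).\tag{7}$$
Constant factors in the budget or the loss are therefore absorbed by doubling $\varepsilon$. This includes the factors in Lemma 2.1. Propositions 3.1 and 5.1, with $m=n-1$ and the one-part source, prove Theorem 1.2(1).

For Theorem 1.3, choose the unprimed data for $D^{\rightarrow}$ and the primed data for $D^{\leftarrow}$. The extra forward term in Proposition 3.1 is controlled by
$$Q_L(\tilde\nu')\ll D^{\leftarrow}(L^{m(1-\varepsilon)})\le D^{\rightarrow}(L^{1-\varepsilon}).$$
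The reverse direction is symmetric.

For the last assertion, let both functions be $m_0$-admissible with constant $C$. They are $m$-admissible for every $m\ge m_0$. Their values at $L^m$ are at most $L^{-2m/m_0}$, which is at most $L^{-C}$ once $m\ge Cm_0/2$. □

### 5.2 The restriction from the number of hidden states

The converse uses a standard refinement of a set of centres, in the spirit of Pierce's lemma [5, Section 6].

*Proof of Theorem 1.2(2).* Put $m=n-1$ and $d_L=d_L^{\rightarrow}$. By (3), $d_L\asymp Q_L(\lambda)$ for a probability measure $\lambda$ on a convex set of diameter at most 2 in $\mathbb R^m$.

Fix $R\ge1$ and take optimal centres in this set for budget $R$. The assumed lower bound gives an integer $0\le H\ll\log2R$ with $4^{-H}\le Q_R(\lambda)$. Let $M\ge1$. For every centre and every $-1\le i\le H$, cover the ball of radius $2^{-i}$ about it by $O(M)$ balls of radius $2^{-i}M^{-1/m}$.

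A point at distance $\delta$ from the old centres lies within $M^{-1/m}\max(2\delta,2^{-H})$ of the centre of one of these small balls. Thus $O(RM\log2R)$ centres give error $O(M^{-2/m}Q_R(\lambda))$. Taking $M=L/R$ gives a constant $c$ such that
$$d_{cL\log2L}\le c\,(R/L)^{2/m}d_R\qquad(1\le R\le L).\tag{8}$$

Define
$$D(L)=L^{-2/m}\min\Bigl(1,\ \inf_{1\le R\le L}R^{2/m}d_R\Bigr).$$
Then $L^{-2/m}\min(1,d_L)\le D(L)\le d_L$. So $D$ is $m$-admissible, and the left inequality in (2) holds. By (8), including its case $R=1$, we have $d_{cL\log2L}\ll D(L)$. Hence $d_L\ll D(L^{1-\varepsilon/2})$ for large $L$, and (7) gives the right inequality. □

With two hidden states, the power lower bound excludes only sources whose loss decays far faster than any power.

**Proposition 5.2.** *For a positive source with two hidden states, one of the following holds for all large $L$: either $d_L^{\rightarrow}\ge L^{-C}$ for some $C$, or $d_L^{\rightarrow}\le\exp(-L^\gamma)$ for some $\gamma>0$.*

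The proof is in Appendix A.3.

## Conclusion

Among loss curves bounded below by a power, and to the accuracy of (2), positive sources with $n$ hidden states obey only the restriction shared by all measures on an $(n-1)$-dimensional simplex. With enough hidden states, the forward curve places no further restriction on the reverse curve. The cheaper direction can depend on the budget at every scale.

The oscillating sources in Theorem 1.1 have transcendental parameters. Does every positive source with algebraic transition probabilities have an exponent? Our constructions also use resets. Can the exponent fail to exist when all symbol matrices are positive and invertible? Finally, two hidden states suffice for a missing exponent, while our alternating example has three. Can two hidden states give each direction a power advantage infinitely often?

## A Proofs of the quantization estimates

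### A.1 The continued fraction estimate

We prove Lemma 4.1 using (6). Let $p/q$ be the convergent with denominator $q$, so $0\le p\le q$. We need two classical facts [10, Chapters I–II]. First, $|\theta-p/q|\le1/(qq')$. Second, if $r$ is a convergent denominator and $0<j<r$, then $j\theta$ is at distance at least $1/(2r)$ from the integers. Throughout, $M$ runs over powers of two.

**The upper bound.** Put $M_0=\sqrt L$. For the ages with $M\le M_0$, place a centre at every atom. This uses $O(L)$ centres. For the ages with $M>\max(M_0,L/q)$, use one evenly spaced grid of $O(L)$ points. Their total mass is $O((L/q)^{-4})$, so their error is $O(q^4L^{-6})$.

For $M_0<M\le L/q$, write
$$I+\theta J=\frac{qI+pJ}q+\Bigl(\theta-\frac pq\Bigr)J.$$
The integer $qI+pJ$ takes at most $2qM$ values. So this age lies in at most $2qM$ intervals of length at most $1/(qq')$. Spread
$$\Bigl\lceil\frac L{qM}\Bigl(\frac{M_0}M\Bigr)^{1/2}\Bigr\rceil$$
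centres evenly over each interval. This uses at most $2qM+2L(M_0/M)^{1/2}$ centres, and these numbers sum to $O(L)$. The error from this age is
$$\ll M^{-4}\Bigl(\frac M{q'L}\Bigr)^2\frac M{M_0}=\frac1{q'^2L^2MM_0}.$$
The sum over $M>M_0$ is $O(q'^{-2}L^{-3})$. Dividing $L$ by an absolute constant gives the stated bound, which is trivial for bounded $L$.

**The first lower bound.** Suppose $L\ge q^2$, and take $2L/q\le M<4L/q$. Then $M\ge2q$, so disjoint blocks of $q$ consecutive values of $J$ cover at least half the range of $J$. Each block gives $qM\ge2L$ numbers $I+\theta J$ at pairwise distances at least $1/(2q)$. Apply (4) to each block and add. The result is
$$Q_L(\nu)\gg M^{-4}(qM)^{-2}\asymp q^4L^{-6}.$$

**The second lower bound.** Suppose $L\le q'^2<\infty$, and take $2\sqrt L\le M<4\sqrt L$. Keep the pairs with $J<\lceil\sqrt L\rceil$, noting that $\lceil\sqrt L\rceil\le\min(q',M)$. There are at least $2L$ such pairs, and they carry at least a quarter of the mass of this age. Their values $I+\theta J$ are at least $1/(2q')$ apart. By (4),
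$$Q_L(\nu)\gg M^{-4}(q'M)^{-2}\asymp q'^{-2}L^{-3}.\qquad\square$$

### A.2 Writing a curve into the digits of the translations

We prove Proposition 5.1. The translations come from a Cantor set whose covering numbers follow $D$. A small $P$ makes long runs rare, and short runs enlarge these covering numbers only slightly. A large $N$ then lets very short runs produce nearly that many separated points.

**The free digits.** For $\ell\ge0$ define $F$ by
$$D(2^{m\ell})=4^{-F(\ell)}.$$
By admissibility, $F(\ell)-\ell$ is nonnegative and nondecreasing. Also $F(\ell)\le C_0\ell$ for $\ell\ge1$, for some $C_0\ge1$. Put $\eta=\varepsilon/10$ and
$$\ell_j=\lfloor(1+\eta)^j\rfloor,\qquad K_j=\lfloor F(\ell_j)\rfloor\qquad(j\ge0),$$
with $\ell_{-1}=K_{-1}=0$. Then $K_j-K_{j-1}\ge\ell_j-\ell_{j-1}\ge0$. For large $j$ we also have $\ell_{j+1}\le(1+2\eta)\ell_j$.

Let $E_j$ be the block of $\ell_j-\ell_{j-1}$ consecutive integers ending at $K_j$, and put $E=\bigcup_jE_j$. The blocks are disjoint, and exactly $\ell_j$ elements of $E$ are at most $K_j$. Set
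$$\Gamma=\Bigl\{\sum_{s\in E}\omega_s2^{-s}:\omega_s\in\{0,1\}\Bigr\}\subset[0,1].$$

**The parameters.** First choose an integer $g\ge1$ with $2C_0(1+\eta)^{-g}\le\eta$. Then
$$K_{j-g}\le\eta\ell_j\qquad(j\ge g).\tag{9}$$
Next put $a=C_0(g+1)/\eta$ and $P=4^{-a}$. Finally choose an integer $r\ge m(a+1)/\eta$ and put $N=2^r$.

Take points $\gamma_1,\dots,\gamma_N\in\Gamma^m$ with mean $\bar\gamma$, and set $t_i=h(\gamma_i-\bar\gamma)/\sqrt m$. These vectors sum to zero and have norm at most $h$. For a word $w$ of length $k$, write
$$S_w=\sum_{i=1}^Nz_i(w)\gamma_i,\qquad z_i(w)=\sum_{s:\,w_s=i}2^{k-s}.$$
The $z_i(w)$ are nonnegative integers with sum less than $2^k$. Their binary expansions determine $w$. The value of $X_k$ on $w$ is $(2h/\sqrt m)\,2^{-k}S_w$ plus a vector depending only on $k$.

**The upper bounds.** These hold for every choice of the $\gamma_i$. Fix $j\ge g$. A number in $\Gamma$, truncated after position $K_j$, has the form
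$$2^{-K_{j-g}}b+\sum_{i=j-g+1}^j2^{-K_i}b_i,$$
with integers $0\le b<2^{K_{j-g}}$ and $0\le b_i<2^{\ell_i-\ell_{i-1}}$. A combination of such numbers with the coefficients $z_i(w)$ has the same form, with each of the $g+1$ bounds multiplied by $2^k$. It therefore takes at most $2^{K_{j-g}+\ell_j+(g+1)k}$ values.

Truncation moves each coordinate of $2^{-k}S_w$ by at most $2^{-K_j}$. Put $k_j=\eta\ell_j/(g+1)$. By (9), for $k\le k_j$ each coordinate of $X_k$ lies in at most $2^{(1+2\eta)\ell_j}$ intervals of length $2^{-K_j}$. The ages above $k_j$ lie in a bounded set and have total mass
$$\ll P^{k_j}=4^{-C_0\ell_j}\le4^{-K_j}.$$

Take products of the intervals over the $m$ coordinates, and take the union over $k\le k_j$. For large $j$ this gives
$$Q_L(\nu)\ll4^{-K_j}\ll D(2^{m\ell_j})\qquad\text{if }L\ge2^{m(1+3\eta)\ell_j}.$$
The point $\Phi_{k,u}(X_k)$ is a uniformly Lipschitz function of a single coordinate of $X_k$. No product is needed for $\tilde\nu$, so
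$$Q_L(\tilde\nu)\ll D(2^{m\ell_j})\qquad\text{if }L\ge2^{(1+3\eta)\ell_j}.$$
For a given large $L$, take the largest permitted $j$ in each bound. Since $\ell_{j+1}\le(1+2\eta)\ell_j$, we obtain
$$Q_L(\nu)\ll D(L^{1-5\eta}),\qquad Q_L(\tilde\nu)\ll D(L^{m(1-5\eta)}).$$

**The lower bound.** Choose all the free digits in all coordinates of all the $\gamma_i$ by independent fair tosses. The truncation of one coordinate after position $K_j$ is uniform on $2^{\ell_j}$ distinct multiples of $2^{-K_j}$. That coordinate therefore lies in a given interval of length $2\cdot2^{-K_j}$ with probability at most $4\cdot2^{-\ell_j}$.

For each $j$, now take $k=\lfloor(1-\eta)m\ell_j/r\rfloor$. Let $w\ne w'$ be words of length $k$, and choose $i$ with $|z_i(w)-z_i(w')|\ge1$. Conditioning on all the points other than $\gamma_i$ gives
$$\Pr\bigl(\|S_w-S_{w'}\|_\infty\le2^{-K_j}\bigr)\le4^m2^{-m\ell_j}.$$
Call $w$ *crowded* if this event occurs for some $w'\ne w$. The expected fraction of crowded words is at most
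$$N^k4^m2^{-m\ell_j}\le4^m2^{-\eta m\ell_j}.$$
These bounds are summable in $j$, so the fraction tends to zero almost surely. Fix a choice of the $\gamma_i$ for which it does.

For large $j$, at least half the $N^k$ words are not crowded. Their values of $X_k$ are at pairwise distances $\gg2^{-k-K_j}$. Our choice of $r$ gives $(a+1)k\le\eta\ell_j$. Hence, for $L\le N^k/4$, the count (4) yields
$$Q_L(\nu)\gg P^k4^{-k-K_j}\ge4^{-\eta\ell_j-F(\ell_j)}\ge4^{-F((1+\eta)\ell_j)}=D(2^{m(1+\eta)\ell_j}).$$
For large $j$ we have $N^k/4\ge2^{m(1-2\eta)\ell_j}$. Given a large $L$, take the least $j$ with $2^{m(1-2\eta)\ell_j}\ge L$. Then
$$2^{m(1+\eta)\ell_j}\le L^{(1+\eta)(1+2\eta)/(1-2\eta)}\le L^{1+7\eta}.$$
Thus $Q_L(\nu)\gg D(L^{1+7\eta})$. Since $\eta=\varepsilon/10$, all three bounds follow. □

### A.3 The alternative for two hidden states

We prove Proposition 5.2. If $V\ne\mathbb R^2$, the loss is zero by (3). Otherwise it is comparable to the quantization error of the posterior probability $x\in J=[\tau,1-\tau]$ of the first hidden state. Each update is constant or is an invertible fractional linear map. The invertible ones contract Hilbert's metric and have derivatives bounded away from zero on $J$. Every word of length $k$ has probability at least $\tau^k$.

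By (4), a power lower bound follows if, for some $c>0$ and every $j\ge1$, there are $2^j$ sets whose masses and pairwise distances are at least $c^j$.

**Different fixed points.** Suppose two invertible updates have different fixed points in $J$. High powers of them have disjoint images. The $2^j$ compositions of $j$ such powers send $J$ to the required sets.

**A common fixed point.** Otherwise all invertible updates fix one point $x_*\in J$. If no reset has an output other than $x_*$, the posterior is constant and the loss is zero. So assume that some reset has output $x_0\ne x_*$. In the coordinate $z=1/(x-x_*)$, every invertible update is affine, with slope of absolute value greater than one.

Suppose these affine maps commute. The posterior is then determined by the last reset and the symbol counts since that reset. Runs of length at most $k$ give polynomially many posteriors in $k$, and longer runs have exponentially small probability. This gives $d_L^{\rightarrow}\le\exp(-L^\gamma)$ for some $\gamma>0$ and all large $L$.

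Suppose instead that two of them, $f$ and $f'$, do not commute. Their finite fixed points differ, so $f^s$ and $f'^s$ do not commute for any $s\ge1$. For large $s$, the maps $f^sf'^s$ and $f'^sf^s$ have a common slope $\alpha$ with $|\alpha|\ge3$ and different constant terms. Apply their $2^j$ compositions of length $j$ to $1/(x_0-x_*)$. The resulting values have gaps $\gg1$ and size $O(|\alpha|^j)$. The corresponding posteriors have gaps $\gg|\alpha|^{-2j}$ and masses at least $\tau^{2sj+1}$. This gives the power lower bound. □
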